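# The Bishop–Phelps and Rockafellar Theorems Beyond Banach Dualities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subdifferentials of proper lower semicontinuous convex functions are maximal monotone on Banach spaces and on their weak\* duals. We answer in the negative the question whether this characterizes these two dualities: the property, and with it the Bishop–Phelps theorem, holds in the complete space $C([0,\omega_1[)$ with the compact-open topology. Under additional axioms, both valid in the constructible universe, we obtain examples much farther from Banach spaces. If $\square(\kappa)$ holds for some regular $\kappa>\omega_1$, these theorems and Rockafellar's sum theorem hold in a complete reflexive space that is not normable. If $\diamondsuit$ holds, the first two theorems hold in an infinite-dimensional separable Montel space whose bounded sets, like those of its dual, are all finite-dimensional.

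*Keywords:* Convex function, subdifferential, support point, maximal monotone operator, locally convex space, weak compactness.

*2020 Mathematics Subject Classification:* 46A55, 47H05, 46A25, 03E75.

## 1. Introduction

Let $(X,\theta)$ be a real Hausdorff locally convex space, let $X^*$ be its dual, and let $\Gamma(X)$ be the class of proper lower semicontinuous convex functions $f:X\to\mathbb R\cup\{+\infty\}$. We write $f^*$ for the Legendre–Fenchel conjugate, $\operatorname{Epi}f$ for the epigraph and $\delta_C$ for the indicator function of a set $C$. For $\varepsilon\ge0$ we put
$$\partial_\varepsilon f(x):=\{x^*\in X^*: f(x)+f^*(x^*)\le\langle x^*,x\rangle+\varepsilon\},\qquad \partial f:=\partial_0f .$$

Pérez-Aros and Thibault showed that the functional forms of James' theorem need no norm. In particular they proved the following.

**Theorem 1.1.** ([16, Theorem 3.9], see also [17, Theorem 3.6]) *Let $X$ be complete and let $f:X\to\mathbb R\cup\{+\infty\}$ be proper. If $x^*$ is interior to $\partial f(X)$ for the Mackey topology, then the sublevel sets of $f-\langle x^*,\cdot\rangle$ are relatively weakly compact.*

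Thus a large range $\partial f(X)$ has the same meaning in all complete spaces. The situation is very different for the more basic question whether $\partial f(X)$ is nonempty.

In a Banach space, subgradients are supplied by the theorems of Bishop and Phelps [1] and of Brøndsted and Rockafellar [3], and $\partial f$ is maximal monotone by Rockafellar's theorem [18]. Bishop and Phelps asked whether their theorem extends to complete locally convex spaces. Klee [10] refuted this in $\mathbb R^{\mathbb N}$, and Peck [15] did so with a bounded set in every product of a sequence of nonreflexive Banach spaces. Fonf [8] found a bounded closed convex set without support points in every incomplete normed space. There are positive results in general spaces for special functions, notably those of Correa, Hantoute and Pérez-Aros [5] under the weak compactness that appears in Theorem 1.1.

Let us say that $X$ is a *Rockafellar space* if $\partial f$ is maximal monotone for every $f\in\Gamma(X)$. We will see in Proposition 2.2 that the density theorems of Bishop–Phelps and Brøndsted–Rockafellar then hold as well.

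Let us say that $X$ is *of Banach type* if one of the spaces $X$, $X^*$ carries a complete norm whose dual is the other. By [18] and conjugation, every space of Banach type is a Rockafellar space. Voisei [25] asks whether the property is characteristic of these spaces. Our aim is to show that it is not.

**Theorem 1.2.**

(a) *The space $C([0,\omega_1[)$ with the compact-open topology is a complete Rockafellar space that is not of Banach type.*

(b) *Assume $\square(\kappa)$ for some regular cardinal $\kappa>\omega_1$. There is a complete reflexive Rockafellar space $X$ in which no bounded set has dense linear span. Moreover, $S+T$ is maximal monotone whenever $S,T:X\rightrightarrows X^*$ are maximal monotone and $\operatorname{dom}S-\operatorname{dom}T$ is absorbing.*

(c) *Assume $\diamondsuit$. There is an infinite-dimensional separable Montel Rockafellar space $X$ such that all bounded subsets of $X$ and all weak\* bounded subsets of $X^*$ are finite-dimensional.*

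Assertion (a) uses only the usual axioms of set theory (ZFC). Its space still carries a complete norm, although that norm has a larger dual. In (b), complete norms survive only on proper subspaces. In (c), neither side of the duality contains an infinite-dimensional normable subspace or weakly compact set. The last part of (b) is Rockafellar's sum theorem, which was proved in [19] for reflexive Banach spaces and has recently been shown to fail in some nonreflexive ones [2, 26].

The principles $\square(\kappa)$ and $\diamondsuit$ are recalled where they are used. Both $\square(\omega_2)$ and $\diamondsuit$ hold in Gödel's constructible universe $L$ [9], and $\square(\kappa)$ holds for every regular uncountable $\kappa$ that is not weakly compact in $L$ [22]. Hence ZFC, if consistent, cannot prove that Rockafellar's theorem singles out Banach spaces even among complete reflexive spaces. We do not know whether ZFC alone yields a barrelled Rockafellar space that is not normable.

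Assertions (a), (b) and (c) are proved in Sections 3, 4 and 5 respectively.

## 2. Preliminaries

We denote weak topologies by $w(\cdot,\cdot)$ and Mackey topologies by $\tau(\cdot,\cdot)$. The class $\Gamma(X)$ depends only on the pair $(X,X^*)$. The class $\Gamma(X^*)$ refers to $w(X^*,X)$, and subgradients of its members are taken in $X$. Thus $\Gamma(X^*)=\{f^*:f\in\Gamma(X)\}$ and $\partial f^*=(\partial f)^{-1}$.

We use two standard facts valid in every locally convex space (see [27, Chapter 2]). One is the existence of Lagrange multipliers under Slater's condition. The other is the sum rule $\partial(f+g)=\partial f+\partial g$ for convex functions, when $g$ is finite and continuous at a point of $\operatorname{dom}f$.

For $f\in\Gamma(X)$ and a real $r>\inf f$, put $f_r:=f+\delta_{\{f\le r\}}\in\Gamma(X)$.

**Lemma 2.1.** *If $x^*\in\partial f_r(x)$, then $tx^*\in\partial f(x)$ for some $t\in\,]0,1]$.*

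**Proof.** The point $x$ minimizes $f-\langle x^*,\cdot\rangle$ on $\operatorname{dom}f$ under the constraint $f\le r$, and Slater's condition holds. So there is $\mu\ge0$ such that $x$ minimizes $(1+\mu)f-\langle x^*,\cdot\rangle$. Take $t=1/(1+\mu)$. $\square$

The next proposition reduces our task to finding one subgradient for each function. Other conditions for the maximality of $\partial f$ are studied in [25].

**Proposition 2.2.** *The space $X$ is a Rockafellar space if and only if $\partial f(X)\ne\emptyset$ for every $f\in\Gamma(X)$. In that case:*

(i) *for every $f\in\Gamma(X)$, the set $\operatorname{dom}\partial f$ is dense in $\operatorname{dom}f$, and $\partial f(X)$ is $\tau(X^*,X)$ dense in $\operatorname{dom}f^*$;*

(ii) *the support points of every nonempty closed convex set are dense in its boundary.*

**Proof.** Necessity is clear. Assume that $\partial f(X)\neq\emptyset$ for every $f\in\Gamma(X)$. By conjugation, every member of $\Gamma(X^*)$ also has a subgradient at some point.

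Let $f\in\Gamma(X)$ and $u^*\notin\partial f(u)$. We must show that $(u,u^*)$ is not monotonically related to $\partial f$. After a translation and a linear perturbation we may suppose $(u,u^*)=(0,0)$. Choose a real $r$ with $\inf f<r<f(0)$ and put $g:=f_r$. Then $\inf g^*=-g(0)=-\infty$, so $(g^*)_s\in\Gamma(X^*)$ for $s:=-r-1$.

This function has a subgradient at some $x^*$, and $g^*(x^*)\le s$. By Lemma 2.1 there is $x\in\partial g^*(x^*)$. Hence $x^*\in\partial g(x)$ and
$$\langle x^*,x\rangle=g(x)+g^*(x^*)\le r+s<0 .$$
Lemma 2.1 now gives $t>0$ with $tx^*\in\partial f(x)$, and $\langle tx^*,x\rangle<0$. This proves maximality.

For (i), let $U$ be a closed convex neighborhood of a point of $\operatorname{dom}f$. The function $f+\delta_U$ has a subgradient at some $z\in U$, and the sum rule gives $\partial f(z)\ne\emptyset$. The same argument applies to $f^*$ on $(X^*,\tau(X^*,X))$.

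For (ii), let $U$ be a closed convex neighborhood of a boundary point of the closed convex set $C$, and take $z\in U\setminus C$. By maximality of $\partial\delta_{C\cap U}$ and the sum rule, there are $u\in C\cap U$, $c^*\in\partial\delta_C(u)$ and $v^*\in\partial\delta_U(u)$ with $\langle c^*+v^*,z-u\rangle>0$. Since $\langle v^*,z-u\rangle\le0$, we get $c^*\ne0$. So $u$ is a support point of $C$. $\square$

**Remark 2.3.** A space of Banach type has a bounded absorbing set. Moreover, by the theorems of Banach–Steinhaus and Alaoglu, on at least one side of the duality every weakly bounded set is relatively compact for the weak topology of the pair.

## 3. Subgradients and the Lindelöf property

Following Corson [6], say that $X$ has *property* (C) if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection. Every Lindelöf locally convex space has this property. It allows one to replace, in Ekeland's principle, a discontinuous norm by a continuous sublinear function.

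**Theorem 3.1.** *Let $(X,\theta)$ have property* (C). *Suppose that $X$ has a bounded barrel $B$ whose gauge $\|\cdot\|$ is a complete norm, and that every sequence in the polar $B^\circ\subset X^*$ is equicontinuous. Let $f\in\Gamma(X)$, $\varepsilon,\lambda>0$ and $x_0^*\in\partial_\varepsilon f(x_0)$. Then there are $x\in X$ and $x^*\in\partial f(x)$ with*
$$\|x-x_0\|\le\lambda\quad\text{and}\quad x^*-x_0^*\in(\varepsilon/\lambda)B^\circ .$$
*In particular, $X$ is a Rockafellar space.*

**Proof.** Put $r:=\varepsilon/\lambda$ and $g:=f-\langle x_0^*,\cdot\rangle$. Since $B$ is bounded, $g$ is lower semicontinuous for the norm. Ekeland's principle gives $x\in\operatorname{dom}f$ with $\|x-x_0\|\le\lambda$ and
$$h(z):=g(x+z)-g(x)\ge-r\|z\|=\inf_{u^*\in rB^\circ}\langle u^*,z\rangle\quad\text{for all }z\in X,$$
the last equality being the bipolar theorem. Hence, for each $n\ge1$, the closed convex sets
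$$\{z\in X:h(z)\le\langle u^*,z\rangle-1/n\},\qquad u^*\in rB^\circ,$$
have empty intersection. Applying property (C) for each $n$, we obtain a nonempty countable set $D\subset rB^\circ$ such that
$$h(z)\ge k(z):=\inf_{u^*\in D}\langle u^*,z\rangle\quad\text{for all }z\in X .$$

As $D$ is equicontinuous, the convex function $-k$ is $\theta$ continuous. The origin minimizes $h-k$, so the sum rule yields $v^*\in\partial h(0)$ with $\langle v^*,\cdot\rangle\ge k\ge-r\|\cdot\|$. Then $v^*\in rB^\circ$, and $x^*:=x_0^*+v^*$ is as required.

Since $\partial_\varepsilon f(x_0)\neq\emptyset$ for every $x_0\in\operatorname{dom}f$, the last assertion follows from Proposition 2.2. $\square$

The verification of the Lindelöf property below is a standard closing-off argument, of the kind used in [14].

**Corollary 3.2.** *The space $X=C([0,\omega_1[)$ with the compact-open topology $\theta$ is a complete Rockafellar space that is not of Banach type.*

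**Proof.** The space is complete because $[0,\omega_1[$ is locally compact. Every $x\in X$ is eventually constant, so the supremum norm $\|\cdot\|$ is defined and complete on $X$. Put $(P_\alpha x)(t):=x(\min\{t,\alpha\})$. The increasing seminorms $\|P_\alpha\cdot\|$, $\alpha<\omega_1$, generate $\theta$, and the unit ball $B$ is a bounded barrel.

Given a sequence $(x_n^*)$ in $B^\circ$, there is a single $\alpha$ with $x_n^*=x_n^*\circ P_\alpha$ for all $n$. Hence $|\langle x_n^*,\cdot\rangle|\le\|P_\alpha\cdot\|$, and the sequence is equicontinuous.

Let $\mathcal U$ be an open cover of $X$, and write
$$V(d,\beta,\varepsilon):=\{z:\|P_\beta(z-d)\|<\varepsilon\}.$$
Call $(d,\varepsilon)$ *good* if $V(d,\beta,\varepsilon)$ lies in a member of $\mathcal U$ for some $\beta$, and hence for all larger $\beta$. Fix countable norm dense sets $D_\beta\subset P_\beta X$. Closing off countably many times, we find a limit ordinal $\alpha<\omega_1$ such that $V(d,\alpha,\varepsilon)$ lies in a member of $\mathcal U$ for every good pair with $d\in D:=\bigcup_{\beta<\alpha}D_\beta$ and $\varepsilon$ rational.

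These countably many sets cover $X$. Indeed, given $z\in X$, choose a rational $\varepsilon>0$ such that $(P_\alpha z,2\varepsilon)$ is good. By continuity of $z$ at $\alpha$, there is $d\in D$ with $\|d-P_\alpha z\|<\varepsilon$. Then $(d,\varepsilon)$ is good and $z\in V(d,\alpha,\varepsilon)$. So $X$ is Lindelöf, and Theorem 3.1 applies.

Finally, the characteristic functions of the intervals $[0,n]$, $n<\omega$, form a bounded sequence without weak cluster point, since their pointwise limit is discontinuous. The evaluations at the points $\alpha<\omega_1$ form a weak\* bounded net without weak\* cluster point, since their pointwise limit $x\mapsto\lim_\alpha x(\alpha)$ is not $\theta$ continuous. By Remark 2.3, $X$ is not of Banach type. $\square$

**Remark 3.3.** Theorem 3.1 also applies to the dual $E^*$ of any Asplund space $E$, with the topology of uniform convergence on the bounded separable subsets of $E$. This topology is Lindelöf by a theorem of Orihuela [14]. If $B$ is the unit ball of $E^*$, the terms of a sequence in $B^\circ$ all vanish on $E_0^\perp$ for some separable subspace $E_0\subset E$, so they are dominated by the continuous seminorm $x\mapsto\|x|_{E_0}\|$.

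## 4. Reflexive spaces whose small subspaces are normable

Say that $X$ is *almost normable* if it is reflexive and every subspace of algebraic dimension at most $\aleph_1$, in $X$ and in its strong dual, is normable. The closure of a normable subspace is normable, and closed subspaces inherit semi-reflexivity. So in these two spaces the closed span of at most $\aleph_1$ vectors is a reflexive Banach space.

We identify $Z:=X\times X^*$ with its own dual through the symmetric form
$$[(x,x^*),(u,u^*)]:=\langle x^*,u\rangle+\langle u^*,x\rangle .$$

The next lemma is modelled on Lindenstrauss' construction of projections in nonseparable reflexive Banach spaces [12]. There the necessary bounds come from the norm. Here they come from running the construction for $\omega_1$ steps.

**Lemma 4.1.** *Let $X$ be almost normable, $h_1,h_2\in\Gamma(Z)$ and $z_0\in Z$. There are reflexive Banach subspaces $E\subset X$ and $F\subset X^*$ with $z_0\in E\times F$, and linear projections $P$ of $X$ onto $E$ and $Q$ of $X^*$ onto $F$, such that:*

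(i) *restriction to $E$ is an isomorphism of $F$ onto $E^*$;*

(ii) $\langle x^*,Px\rangle=\langle Qx^*,x\rangle$ *for all $(x,x^*)\in Z$;*

(iii) $h_i(Px,Qx^*)\le h_i(x,x^*)$ *for all $(x,x^*)\in Z$ and $i=1,2$.*

**Proof.** We construct increasing closed separable subspaces $G_\xi=E_\xi\times F_\xi$ of $Z$, $\xi<\omega_1$, with $z_0\in G_0$, taking closures of unions at limit ordinals. Let $R_\xi:Z\to G_\xi^*$ be the restriction map. We require that
$$R_\xi(G_{\xi+1})=G_\xi^*, \tag{1}$$
and that, for $i=1,2$,
$$(R_\xi\times\mathrm{id})\big(\operatorname{Epi}h_i\cap(G_{\xi+1}\times\mathbb R)\big)\ \text{ is norm dense in }\ (R_\xi\times\mathrm{id})(\operatorname{Epi}h_i). \tag{2}$$

Since $G_\xi^*$ is separable, (2) is achieved by adding countably many vectors. For (1), the Hahn–Banach theorem gives an equicontinuous, hence bounded, subset of $Z$ that $R_\xi$ maps onto a closed ball of $G_\xi^*$ centred at the origin. Put into $G_{\xi+1}$ a countable part of this set whose image is dense in the ball. Its weak closure is weakly compact, so it is mapped onto the ball.

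Let $G=E\times F:=\bigcup_\xi G_\xi$. The closure of $G$ is normable, and each sequence in $G$ lies in some $G_\xi$. So $G$ is closed and is a reflexive Banach space. Fix a norm on it, and let $R:Z\to G^*$ be the restriction map, which is onto. Observe that
$$\text{every net }(z_\xi)_{\xi<\omega_1}\text{ in }G\text{ has a weak cluster point in }G, \tag{3}$$
because one ball contains $z_\xi$ for uncountably many $\xi$.

Given $z\in Z$, use (1) to choose $z_\xi\in G$ with $R_\xi z_\xi=R_\xi z$. A weak cluster point $z'\in G$ satisfies $Rz'=Rz$. Thus $R(G)=G^*$. If $w\in G$ and $Rw=0$, then $[z,w]=[z',w]=0$ for every $z\in Z$, so $w=0$. The map $R|_G$ is therefore a weakly continuous bijection between Banach spaces, hence an isomorphism.

Consequently $\Pi:=(R|_G)^{-1}R$ projects $Z$ onto $G$ along $F_\perp\times E^\perp$. So $\Pi=P\times Q$ for projections $P,Q$, and (i) and (ii) hold.

Now let $(z,t)\in\operatorname{Epi}h_i$ and $\eta>0$. By (2) there are $z_\xi\in G$ with
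$$h_i(z_\xi)\le t+\eta\quad\text{and}\quad |[z_\xi-z,w]|\le\eta\|w\|\ \text{ for all }w\in G_\xi .$$
By (3) we obtain $z^\eta\in G$ with $h_i(z^\eta)\le t+\eta$ and $\|Rz^\eta-Rz\|\le\eta$. Then $z^\eta\to\Pi z$ as $\eta\downarrow0$, and lower semicontinuity gives $h_i(\Pi z)\le t$. $\square$

Put $c(x,x^*):=\langle x^*,x\rangle$ and identify operators with their graphs. If $T\subset Z$ is maximal monotone, its Fitzpatrick function [7]
$$\varphi_T(z):=\sup_{w\in T}\big([z,w]-c(w)\big)=c(z)-\inf_{w\in T}c(z-w)$$
belongs to $\Gamma(Z)$ and satisfies $\varphi_T\ge c$, with equality exactly on $T$. We need two results on a reflexive Banach space $E$.

- ([4, Theorem 3.1]) If $k\in\Gamma(E\times E^*)$ and its conjugate with respect to $[\cdot,\cdot]$ both majorize $c$, then $\{k=c\}$ is maximal monotone.
- ([20]) If $S,T\subset E\times E^*$ are maximal monotone and the projection of $\operatorname{dom}\varphi_S-\operatorname{dom}\varphi_T$ on $E$ is absorbing, then $S+T$ is maximal monotone.

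**Theorem 4.2.** *Every almost normable space $X$ is a Rockafellar space. If $S,T:X\rightrightarrows X^*$ are maximal monotone and $\operatorname{dom}S-\operatorname{dom}T$ is absorbing, then $S+T$ is maximal monotone.*

**Proof.** Let $f\in\Gamma(X)$ and apply Lemma 4.1 with $h_1(x,x^*)=h_2(x,x^*)=f(x)$. Then $f\circ P\le f$, so $f|_E\in\Gamma(E)$. By [3], $f|_E$ has a subgradient $u^*\in F$ at some $u\in E$. For every $x\in X$,
$$f(x)\ge f(Px)\ge f(u)+\langle u^*,Px-u\rangle=f(u)+\langle u^*,x-u\rangle .$$
Hence $u^*\in\partial f(u)$, and Proposition 2.2 applies.

Now let $z_0$ be monotonically related to $S+T$. Apply Lemma 4.1 to $\varphi_S$, $\varphi_T$ and $z_0$, and put $G:=E\times F$. For $w\in G$, properties (ii) and (iii) give
$$\sup_{z\in G}\big([w,z]-\varphi_T(z)\big)=\sup_{z\in Z}\big([w,z]-\varphi_T(z)\big)\ge\sup_{z\in T}\big([w,z]-c(z)\big)\ge c(w).$$
By [4], $T_0:=T\cap G$ is maximal monotone in $E\times E^*$. So is $S_0:=S\cap G$.

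Since $\varphi_{T_0}\le\varphi_T$ on $G$, property (iii) shows that $(P\times Q)(T)\subset\operatorname{dom}\varphi_{T_0}$, and likewise for $S$. The projection of $\operatorname{dom}\varphi_{S_0}-\operatorname{dom}\varphi_{T_0}$ on $E$ thus contains $P(\operatorname{dom}S-\operatorname{dom}T)$, which is absorbing in $E$. By [20], the operator $S_0+T_0$ is maximal monotone. Its graph lies in that of $S+T$, so $z_0$ is monotonically related to it and belongs to it. Hence $z_0$ belongs to the graph of $S+T$. $\square$

We turn to the existence of almost normable spaces that are not normable. For a regular uncountable cardinal $\kappa$, the principle $\square(\kappa)$ asserts that there are sets $C_\alpha\subset\alpha$, $\alpha<\kappa$, such that:

- $C_{\alpha+1}=\{\alpha\}$, and $C_\alpha$ is closed and unbounded in $\alpha$ when $\alpha$ is a limit ordinal;
- $C_\beta\cap\alpha=C_\alpha$ whenever $\alpha$ is a limit point of $C_\beta$;
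- no closed unbounded set $C\subset\kappa$ satisfies $C\cap\alpha=C_\alpha$ at all its limit points $\alpha$.

Define recursively $\rho(\xi,\xi):=0$ and
$$\rho(\xi,\alpha):=1+\rho\big(\xi,\min(C_\alpha\setminus\xi)\big)\quad\text{for }\xi<\alpha<\kappa .$$
This is Todorčević's function $\rho_2$, and the next lemma is his [22, 24]. We include the proof for the reader's convenience.

**Lemma 4.3.** (i) *For $\alpha<\beta<\kappa$, the function $\rho(\cdot,\beta)-\rho(\cdot,\alpha)$ is bounded on $\alpha$.*

(ii) *For each unbounded $A\subset\kappa$ there is $\alpha<\kappa$ such that $\rho(\cdot,\alpha)$ is unbounded on $A\cap\alpha$.*

**Proof.** Let $\delta\le\beta$, with $\delta$ a limit ordinal. We first show that there is an integer $i\ge0$ such that
$$\rho(\xi,\beta)=i+\rho(\xi,\delta)\quad\text{for all sufficiently large }\xi<\delta. \tag{4}$$
If $\delta=\beta$, or if $\delta$ is a limit point of $C_\beta$, this holds with $i=0$. Otherwise $\min(C_\beta\setminus\xi)=\min(C_\beta\setminus\delta)<\beta$ for large $\xi<\delta$, and induction on $\beta$ gives (4) with $i\ge1$.

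We prove (i) by induction on $\alpha$. For $\gamma<\alpha$, comparing both functions with $\rho(\cdot,\gamma)$ shows that their difference is bounded on $\gamma$. This settles the successor case and, together with (4), the limit case.

If (ii) fails, there are an integer $n$ and unbounded sets $A,A'\subset\kappa$ with $\rho(\xi,\beta)\le n$ whenever $\xi\in A$, $\beta\in A'$ and $\xi<\beta$. Choose them with $n$ least. Let $N$ be the set of limit ordinals $\delta$ that fail to be a limit point of $C_\beta$ for some $\beta\in A'$ above $\delta$. For $\delta\in N$, (4) gives $\rho(\xi,\delta)\le n-1$ for all $\xi\in A$ in a final segment of $\delta$. If $N$ were stationary, Fodor's pressing down lemma would contradict the minimality of $n$.

So some closed unbounded set $D$ of limit ordinals misses $N$. For $\delta<\delta'$ in $D$ and $\beta\in A'$ above both, we have $C_\delta=C_\beta\cap\delta=C_{\delta'}\cap\delta$. The set $C:=\bigcup_{\delta\in D}C_\delta$ then violates the last condition of $\square(\kappa)$. $\square$

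The following theorem, with Theorem 4.2, proves Theorem 1.2(b).

**Theorem 4.4.** *Assume $\square(\kappa)$ for some regular $\kappa>\omega_1$. There is a complete almost normable space in which every bounded set lies in a proper closed subspace.*

**Proof.** For $x,y\in\mathbb R^\kappa$ and $\alpha<\kappa$ put
$$p_\alpha(x)^2:=\sum_{\xi<\alpha}4^{\rho(\xi,\alpha)}x_\xi^2,\qquad q_\alpha(y)^2:=\sum_{\xi<\alpha}4^{-\rho(\xi,\alpha)}y_\xi^2 .$$
Let $X$ be the space where all $p_\alpha$ are finite, and $Y$ the space where all $q_\alpha$ are finite. The support of an element of $X$ or $Y$ meets every $\alpha<\kappa$ in a countable set. Since every subset of $\kappa$ of cardinality $\aleph_1$ is bounded, this support is countable.

Let $H_\alpha$ be the Hilbert space of the families supported in $\alpha$ with $p_\alpha$ finite. By Lemma 4.3(i), $X=\bigcup_\alpha H_\alpha$, and the norms $p_\beta$, $\beta\ge\alpha$, are equivalent on $H_\alpha$.

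With the topology $\theta_0$ generated by the $p_\alpha$, the space $X$ is a closed subspace of $\prod_\alpha H_\alpha$, so it is complete and semi-reflexive. Its dual is $Y$, under the pairing $\sum_\xi y_\xi x_\xi$. Symmetrically, $Y$ with the seminorms $q_\alpha$ is semi-reflexive and has dual $X$.

It follows that $X$ with $\theta:=\tau(X,Y)$ is reflexive, and that its strong dual is $(Y,\tau(Y,X))$. It is complete, because $\theta$ is finer than $\theta_0$ and has a base of $\theta_0$ closed neighborhoods of zero.

The inclusion of $H_\alpha$ in $X$ is weakly continuous, hence Mackey continuous, and $p_\alpha$ is $\theta$ continuous. So $\theta$ induces the Hilbert topology on $H_\alpha$. Any $\aleph_1$ vectors lie in one $H_\alpha$. The same reasoning applies to $Y$, so $X$ is almost normable.

Finally, suppose that $B\subset X$ lies in no $H_\alpha$. Then for some $\eta>0$ the set $A:=\{\xi:\sup_{x\in B}|x_\xi|>\eta\}$ is unbounded in $\kappa$. For $\xi\in A\cap\alpha$ we have $\sup_Bp_\alpha\ge\eta\,2^{\rho(\xi,\alpha)}$. By Lemma 4.3(ii), $B$ is unbounded. $\square$

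The set-theoretic hypothesis cannot be dropped from Theorem 4.4, granted the consistency of a supercompact cardinal. To see this, call an ideal $\mathcal I$ of countable subsets of a set $\Omega$, containing the finite sets, a *P-ideal* if for each sequence $(I_n)$ in $\mathcal I$ there is $I\in\mathcal I$ with every $I_n\setminus I$ finite. The *P-ideal dichotomy* states that for every such ideal one of the following holds:

- some uncountable subset of $\Omega$ has all its countable subsets in $\mathcal I$;
- $\Omega$ is a countable union of sets containing no infinite member of $\mathcal I$.

It is consistent relative to a supercompact cardinal [23]. The proof below adapts the argument by which $\square(\kappa)$ is refuted in [23].

**Proposition 4.5.** *Under the P-ideal dichotomy, every almost normable space is a Banach space.*

**Proof.** Let $\mathcal I$ consist of the countable subsets of $X$ that meet each bounded set in a finite set. Any sequence $(I_n)$ in $\mathcal I$ lies in a normed subspace, and the set $\bigcup_n\{x\in I_n:\|x\|\ge n\}$ shows that $\mathcal I$ is a P-ideal.

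Any $\aleph_1$ vectors lie in a normed subspace, so infinitely many of them form a bounded set. This excludes the first alternative. Since every unbounded set contains an infinite member of $\mathcal I$, we get $X=\bigcup_nB_n$ with each $B_n$ bounded. We may take $B_n$ closed and absolutely convex.

Suppose that no $B_n$ is absorbing, and choose $x_n\notin\mathbb R_+B_n$. Baire's theorem in the closed span of the $x_n$ gives some $B_m$ that absorbs $x_m$, a contradiction. So the barrelled space $X$ has a bounded barrel. It is therefore normable and, being reflexive, complete. $\square$

**Remark 4.6.** Let $X$ be the space constructed in Theorem 4.4 and let $f\in\Gamma(X)$. If $\partial f(X)$ has nonempty Mackey interior, Theorem 1.1 shows that $\operatorname{dom}f$ is a countable union of bounded sets, so it lies in some $H_\alpha$. Thus for every $f$ with dense domain the range $\partial f(X)$ has empty Mackey interior, although it is Mackey dense in $\operatorname{dom}f^*$.

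## 5. A Rockafellar space with finite-dimensional bounded sets

The last space is built in $\omega_1$ steps. At each step we introduce a temporary Hilbert norm, use it to add a subgradient, and then discard it. Keeping countably many commitments along a construction guided by $\diamondsuit$ is a familiar scheme; see, for instance, Shelah [21]. The inductive choice of biorthogonal bases goes back to Mackey [13].

Let $(E,F)$ be a separated dual pair of spaces of countably infinite dimension. A *closure relation* is a couple $(a,A)$ formed by a point and a subset of $E\times\mathbb R$, or of $F\times\mathbb R$, such that $a$ lies in the weak closure of $A$. Two nonempty convex sets $A\subset E\times\mathbb R$ and $B\subset F\times\mathbb R$ are *conjugate* if the weak closure of $B$ equals
$$A^\sharp:=\{(y,s)\in F\times\mathbb R:\langle y,x\rangle\le r+s\ \text{ for all }(x,r)\in A\}.$$

Biorthogonal Hamel bases of $E$ and $F$ identify both spaces with the space $c_{00}\subset\ell^2$ of finitely supported sequences, and the pairing with the scalar product.

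**Lemma 5.1.** *Let countably many closure relations and countably many infinite-dimensional subsets of $E$ and of $F$ be given. There are biorthogonal Hamel bases for which, after the above identification:*

(i) *for each given relation $(a,A')$, the point $a$ lies in the norm closure of $A'$;*

(ii) *each given infinite-dimensional set is unbounded in norm.*

*If conjugate sets $A,B$ are also given, one can require in addition that:*

(iii) *the closures of $A$ and $B$ in $\ell^2\times\mathbb R$ contain points $(x,r)$ and $(y,s)$, respectively, with $r+s=\langle y,x\rangle$.*

**Proof.** Consider a finite biorthogonal system $(e_i,e_i^*)_{i\le n}$ and put
$$Px:=\sum_{i\le n}\langle e_i^*,x\rangle e_i,\qquad Qy:=\sum_{i\le n}\langle y,e_i\rangle e_i^* .$$
Call a vector *captured* if it lies in $P(E)$ or $Q(F)$. Its Euclidean norm is then defined, and does not change when the system is extended.

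Let $x\ne Px$ and $t>0$. Put $e_{n+1}:=(x-Px)/t$, choose $y\in F$ with $\langle y,e_{n+1}\rangle=1$, and put $e_{n+1}^*:=y-Qy$. The extended system is biorthogonal, and
$$x\text{ is captured, with }\ \|x-Px\|=t\ \text{ and }\ \|x\|^2=\|Px\|^2+t^2. \tag{5}$$
The same can be done in $F$. We list countably many requirements, each of which can be met by a finite extension of any finite system. Meeting them in turn gives the bases.

*Spanning.* By (5) we can capture each vector of fixed countable bases of $E$ and $F$.

*Closure relations.* Let $((x,r),A')$ be a relation, say in $E\times\mathbb R$, and let $\eta>0$ be rational. First capture $x$. The resulting projection $P$ is weakly continuous and of finite rank, so some $(x',r')\in A'$ satisfies $\|Px'-x\|<\eta$ and $|r'-r|<\eta$. By (5) we can capture $x'$ with $\|x'-x\|<2\eta$. These requirements give (i).

*Unboundedness.* Given one of the infinite-dimensional sets and an integer $k\ge1$, choose in it a vector not yet captured and use (5) with $t=k$. These requirements give (ii).

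*Conjugate sets.* Let $\eta>0$ be rational. Fix $(y_0,s_0)\in B$ and capture $y_0$. Let $K$ be the closure of $\{(Px,r):(x,r)\in A\}$ in the finite-dimensional space $P(E)\times\mathbb R$. Every $(u,r)\in K$ satisfies $r\ge\langle y_0,u\rangle-s_0$. So $r+\frac12\|u\|^2$ attains its minimum $m$ on $K$, at some point $(\bar u,\bar r)$.

Let $v\in Q(F)$ have the same coordinates as $-\bar u$, and put $\bar s:=-\bar r-\|\bar u\|^2$. The first order optimality condition on the convex set $K$ gives
$$\langle v,x\rangle=\langle v,Px\rangle\le r+\bar s\quad\text{for all }(x,r)\in A .$$
Thus $(v,\bar s)\in A^\sharp$, so $((v,\bar s),B)$ is a closure relation. Moreover $\bar s+\frac12\|v\|^2=-m$.

Choose $(x,r)\in A$ with $r+\frac12\|Px\|^2<m+\eta$, and capture $x$, using (5) with a small $t$ if necessary. Then treat the relation $((v,\bar s),B)$ as above. We obtain captured $x,y$, with $(x,r)\in A$ and $(y,s)\in B$, such that
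$$r+\tfrac12\|x\|^2<m+\eta,\qquad s+\tfrac12\|y\|^2<-m+\eta .$$

Once all the requirements are met, we therefore have
$$\inf_{(x,r)\in A}\big(r+\tfrac12\|x\|^2\big)+\inf_{(y,s)\in B}\big(s+\tfrac12\|y\|^2\big)\le0 .$$
The inequality $\langle y,x\rangle\le r+s$ extends to the closures of $A$ and $B$ in $\ell^2\times\mathbb R$. It shows that the two convex functions above have bounded sublevel sets on these closures, so both attain their minima there. At the minimizers,
$$\langle y,x\rangle\le r+s\le-\tfrac12\|x\|^2-\tfrac12\|y\|^2\le\langle y,x\rangle ,$$
which is (iii). $\square$

The principle $\diamondsuit$ implies the continuum hypothesis. We use it in the following standard form (see [11, Chapter II]). If $W=\bigcup_{\alpha<\omega_1}W_\alpha$ is an increasing union of countable sets, continuous at limit ordinals, then there are $A_\alpha,B_\alpha\subset W_\alpha$ such that, for all $A,B\subset W$, the set
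$$\{\alpha<\omega_1: A\cap W_\alpha=A_\alpha\text{ and }B\cap W_\alpha=B_\alpha\} \tag{6}$$
meets every closed unbounded subset of $\omega_1$.

**Theorem 5.2.** *Assume $\diamondsuit$. There is an infinite-dimensional separable Montel Rockafellar space $X$ such that all bounded subsets of $X$ and all weak\* bounded subsets of $X^*$ are finite-dimensional.*

**Proof.** Let $V$ be a real vector space with Hamel basis $(b_\xi)_{\xi<\omega_1}$, and let $V_\alpha$ be the span of $\{b_\xi:\xi<\alpha\}$. Let $X,Y$ be two copies of $V$, with corresponding subspaces $X_\alpha,Y_\alpha$. By the continuum hypothesis, the countable infinite-dimensional subsets of $V$ can be listed as $(D_\xi)_{\xi<\omega_1}$, and $W:=V\times\mathbb R$ has cardinality $\aleph_1$. Fix $W_\alpha,A_\alpha,B_\alpha$ as above.

*Construction.* For each limit ordinal $\alpha$ with $\omega\le\alpha<\omega_1$, we define a separated pairing between $X_\alpha$ and $Y_\alpha$ and a countable set $\mathcal R_\alpha$ of closure relations for this pair. Each pairing and each set will extend the earlier ones. The set $\mathcal R_\alpha$ will contain
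$$\big((b_\xi,0),X_\omega\times\{0\}\big)\quad\text{and}\quad\big((b_\xi,0),Y_\omega\times\{0\}\big)\qquad\text{for all }\xi<\alpha. \tag{7}$$

For $\alpha=\omega$, make the two bases biorthogonal and take the relations (7). At a limit of limit ordinals, take unions. The relations persist, because a weak neighborhood involves only finitely many functionals.

To pass from $\alpha$ to $\alpha+\omega$, apply Lemma 5.1 to $(X_\alpha,Y_\alpha)$ with the following data:

- the relations in $\mathcal R_\alpha$;
- both copies of each $D_\xi$ with $\xi<\alpha$ and $D_\xi\subset V_\alpha$;
- the convex hulls $\operatorname{co}A_\alpha$ and $\operatorname{co}B_\alpha$, provided they lie in $X_\alpha\times\mathbb R$ and $Y_\alpha\times\mathbb R$ and are conjugate there.

Both $X_\alpha$ and $Y_\alpha$ are now identified with $c_{00}$. For each copy of each set $D_\xi$ just treated, the uniform boundedness principle gives a vector of $\ell^2$ whose scalar products with that set are unbounded. Choose a subspace $M$ with $c_{00}\subset M\subset\ell^2$ and $\dim(M/c_{00})=\aleph_0$ that contains these vectors. If conjugate sets were treated, let $M$ also contain the vectors $x,y$ of Lemma 5.1(iii).

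Extend the two identifications to linear bijections of $X_{\alpha+\omega}$ and $Y_{\alpha+\omega}$ onto $M$, and define the pairing by the scalar product. This pairing is separated. The old relations hold in norm, hence for the new pair. By (7), $X_\omega$ and $Y_\omega$ are norm dense in $\ell^2$, so we may add the relations (7) for $\xi<\alpha+\omega$. If conjugate sets were treated, we also add
$$\big((x,r),\operatorname{co}A_\alpha\big)\quad\text{and}\quad\big((y,s),\operatorname{co}B_\alpha\big),\qquad\text{where }r+s=\langle y,x\rangle. \tag{8}$$

*Topological properties.* In the end $(X,Y)$ is a separated dual pair in which all recorded relations hold. Endow $X$ with $w(X,Y)$, so that $X^*=Y$. By (7), $X$ is separable. Every infinite-dimensional subset of $X$ or $Y$ contains some $D_\xi$, so it is not weakly bounded. Hence weak\* bounded subsets of $Y$ are equicontinuous, and bounded subsets of $X$ are relatively compact. That is, $X$ is a Montel space.

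*Subgradients.* Let $f\in\Gamma(X)$. For each finite $I\subset\omega_1$, choose a countable subset of $\operatorname{Epi}f$ whose image under
$$(x,r)\mapsto\big((\langle b_\xi,x\rangle)_{\xi\in I},r\big)\in\mathbb R^I\times\mathbb R$$
is dense in the image of $\operatorname{Epi}f$. Do the same for $\operatorname{Epi}f^*$.

Consider the limit ordinals $\alpha$ such that $W_\alpha\subset V_\alpha\times\mathbb R$ and $W_\alpha$ contains the chosen sets for all finite $I\subset\alpha$. They form a closed unbounded set. By (6), one of them satisfies
$$A_\alpha=\operatorname{Epi}f\cap W_\alpha\quad\text{and}\quad B_\alpha=\operatorname{Epi}f^*\cap W_\alpha .$$

For this $\alpha$, the set $A_\alpha$ is dense in $\operatorname{Epi}f$ when $X$ carries $w(X,Y_\alpha)$. In the pair $(X_\alpha,Y_\alpha)$ we thus have
$$(\operatorname{co}A_\alpha)^\sharp=\operatorname{Epi}f^*\cap(Y_\alpha\times\mathbb R).$$
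This set is convex and weakly closed, and it contains $B_\alpha$. The choice made for $\operatorname{Epi}f^*$ shows that $B_\alpha$ is weakly dense in it. So $\operatorname{co}A_\alpha$ and $\operatorname{co}B_\alpha$ are conjugate, and the relations (8) were recorded at stage $\alpha$.

Since the two epigraphs are convex and weakly closed, (8) gives $(x,r)\in\operatorname{Epi}f$ and $(y,s)\in\operatorname{Epi}f^*$. Therefore
$$f(x)+f^*(y)\le r+s=\langle y,x\rangle,$$
which means that $y\in\partial f(x)$. Proposition 2.2 completes the proof. $\square$

**Remark 5.3.** The space just constructed is quasi-complete but not complete. Indeed, a complete space carrying its weak topology is a product of lines, and an infinite product of lines has infinite-dimensional bounded sets. Closed convex sets in $X$ nevertheless have support points dense in their boundaries, in contrast with Klee's example in $\mathbb R^{\mathbb N}$.
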